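# THE OPTIMAL NUMBER OF SIMULATIONS FOR A BAYESIAN ESTIMATOR WITH A SMOOTH UNKNOWN TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent simulations are needed to compute the posterior of a Markov model whose transition density can be sampled but not evaluated. The density is smooth and has tails of exponential type. The $N$ observations need not come from the model: we assume only an empirical exponential moment bound and a single quadratic peak of the likelihood. Let $p_{(1)}\le\dots\le p_{(N)}$ be the likelihood factors at the peak. For a total variation accuracy $\varepsilon\to0$ with $\varepsilon\ge N^{-a}$, $a<1/2$, the necessary and sufficient number of simulations is
$$\max_{j\ge t}\frac{(j/t)^2}{p_{(j)}},\qquad t=\varepsilon\sqrt N,$$
up to multiplying $t$ by an arbitrarily small power of $N$. The lower bound holds at each such model and data sequence, for every adaptive procedure that is accurate on the whole class. The upper bound is attained by a kernel procedure that tunes itself. With only $\beta\ge3$ derivatives in the parameter, the square becomes the power $2\beta/(\beta-1)$, and the lower bound is then proved for misspecified data. We deduce the exact tuning exponent for rapidly mixing stationary data.

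*2020 Mathematics Subject Classification.* 62F15, 65C05, 62M05.

## 1. Introduction

Suppose that observations $Y_0,\dots,Y_N$ are modelled by a Markov chain with transition density $p_\theta$. Given $Y_0$ and a prior density $\pi$, the posterior is
$$\Pi_N(d\theta)\propto e^{\ell(\theta)}\pi(\theta)\,d\theta,\qquad \ell(\theta):=\sum_{i=1}^N\ln p_\theta(Y_{i-1},Y_i).\tag{1}$$
Often one can draw from $p_\theta(y,\cdot)$ without being able to evaluate it. The tuning problem is to decide how many draws are needed to recover (1).

Kohatsu-Higa, Vayatis and Yasuda [11] replace each factor by a Gaussian kernel estimate, built from $N^{\alpha_1}$ Euler paths with bandwidth $N^{-\alpha_2}$. For a correct model, they obtain an almost sure rate close to $N^{-1/2}$ for posterior expectations. The main part of their tuning condition is
$$\alpha_1>8\alpha_2+1+\frac{2\varphi_2c_2}{\Delta},\qquad c_2>\frac2{c_1}.\tag{2}$$
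Here $Ee^{c_1Y_1^2}<\infty$, and $\varphi_2/\Delta$ is the constant in a Gaussian lower bound for the model. Thus (2) compares the tails of the data with those of the simulator. It is a sufficient condition for one estimator, and it leaves open whether this comparison belongs to the problem or only to the proof.

We solve the tuning problem over all procedures, separately for each data sequence. The hypotheses are smoothness, exponential tail bounds and a single peak of the likelihood (Assumption 2.1). Theorem 2.3 shows that the cost of accuracy $\varepsilon$ is the function of the ordered likelihood factors displayed in the abstract. Roughly, the $\varepsilon\sqrt N$ least likely transitions cost nothing, and every larger group of unlikely transitions must be reproduced by the simulator.

Consider infinitely smooth models and rapidly mixing stationary data. Let $\theta_*$ be the best fitting parameter and set
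$$\kappa:=\sup\{s\ge0:\ E\,p_{\theta_*}(Y_0,Y_1)^{-s}<\infty\}.\tag{3}$$
At slowly vanishing accuracy, the optimal exponent of $N$ in the *total* number of simulations is $\max\{1,1/(2\kappa)\}$ (Theorem 6.1).

- For a correct model this exponent is $1$, so no tail term is needed.
- For an incorrect model it is at most $\max\{1,\varphi_2/(2c_1\Delta)\}$, and the coefficient $1/2$ cannot be lowered.
- For example, fit the mean of an Ornstein–Uhlenbeck process to data with three times its volatility. The exponent is then $9/2$, even with common random numbers (Section 6.2).

Kernel estimates of likelihoods go back to Diggle and Gratton [3]. Sufficient tuning conditions were given by Fermanian and Salanié [5] and Kristensen and Shin [12]. Nickl and Pötscher [14] and Kaji, Manresa and Pouliot [10] obtain efficient point estimators in correct models from slightly more than $N$ simulations. Jiang, Wang and Yang [9] limit the accumulation of errors by using the fact that the score of a correct model has mean zero. Under misspecification, the method of [10] has a different target from (1), as does approximate Bayesian computation [6]. Gerber and Polyanskiy [7] give minimax simulation bounds for likelihood-free testing. We know of no earlier matching bounds for (1) at a given data sequence.

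**Idea of the Proof.** With about $n$ simulations, a factor of size $p$ is known to relative precision $\min\{1,(np)^{-1/2}\}$. The posterior has width $N^{-1/2}$, so it tolerates an error $\varepsilon\sqrt N$ in $\nabla\ell$. We estimate the gradient of each term of $\ell$ by interpolation, on a window whose width depends on the size of that factor. For the lower bound we tilt the kernel on a sublevel set of its density. The simulator seldom visits this set, but the data visit it often enough to move the posterior.

The two-point method is Le Cam's; see Donoho and Liu [4]. The exponent $2\beta/(\beta-1)$ comes from stochastic optimization without gradients (Polyak and Tsybakov [16]). The influence of tails on kernel log-likelihoods was analysed by Hall [8].

Section 2 states the main theorem, and Section 3 checks its hypotheses on the kernel for elliptic diffusions. Section 4 reduces the theorem to one proposition, which is proved in Section 5. Section 6 derives explicit tuning results. Three technical lemmas are in the Appendix.

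## 2. Framework and Main Result

**Notation.** We use $|\cdot|$ for the maximum norm, and $\|P-Q\|:=\sup_A|P(A)-Q(A)|$. Constants $c,C>0$ do not depend on $N$, which is always taken large. We write $a_N\preceq b_N$ if $a_N\le C_\gamma N^\gamma b_N$ for every $\gamma>0$, uniformly in the other variables. A quantity is *negligible* if it tends to zero faster than every power of $N$. We put $x=(y,z)$ and $x_i=(Y_{i-1},Y_i)$.

### 2.1. Framework

- **(i) Parameter.** $\Theta\subset\mathbb R^k$ is a compact box, and $C^{-1}\le\pi\le C$ on $\Theta$.
- **(ii) Model and data.** For each $N$ we are given transition densities $p_\theta(y,z)$ on $\mathbb R^d$ and deterministic points $Y_0,\dots,Y_N$. Both may change with $N$.
- **(iii) Simulator.** A *call* at $(\theta,y)$ returns a fresh draw from $p_\theta(y,\cdot)$.
- **(iv) Procedure.** A procedure knows the data, $\Theta$, $\pi$ and the four constants $c_1,\varphi,\nu,\beta$ below. It may randomize, choose its calls adaptively and stop at a random time. It outputs a probability measure $\hat\Pi_N$. Its number of calls is denoted by $\mathcal C_N$.

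### 2.2. The optimal number of calls

Fix $c_1,\varphi,\nu>0$ and $\beta\in\{3,4,\dots\}\cup\{\infty\}$. Set $q:=2\beta/(\beta-1)$, with $q:=2$ if $\beta=\infty$.

**Assumption 2.1.** A sequence of models and data is *admissible* if the following hold.

**(1) Data.** $\sum_{i=0}^Ne^{c_1|Y_i|^\nu}\preceq N$.

**(2) Tails of the model.** For all $\theta$ and $x$,
$$C^{-1}e^{-\varphi|x|^\nu}\le p_\theta(x)\le C,\qquad \int e^{c|z|^\nu}p_\theta(y,z)\,dz\le Ce^{C|y|^\nu}.$$

**(3) Regularity.** Let $\partial$ be any partial derivative in $(\theta,x)$ of order at most $\beta$ in $\theta$. Then $\partial\ln p$ is continuous, and $|\partial\ln p_\theta(x)|\le C_{\partial,\gamma}e^{\gamma|x|^\nu}$ for every $\gamma>0$.

**(4) Identifiability.** There are $\theta_N\in\Theta$, at distance at least $c$ from the boundary, and $1\le T\preceq1$ such that
$$\ell(\theta)-\ell(\theta_N)\le T-N|\theta-\theta_N|^2/T,\qquad\theta\in\Theta.\tag{4}$$

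**Definition 2.2.** An admissible sequence is *misspecified* if, for some $g\in C_c^\infty(\mathbb R^{2d})$,
$$\liminf_N\frac1N\Big|\sum_{i=1}^N\Big(g(x_i)-\int g(Y_{i-1},z)p_{\theta_N}(Y_{i-1},z)\,dz\Big)\Big|>0.\tag{5}$$

Let $p_i:=p_{\theta_N}(x_i)$, and let $p_{(1)}\le\dots\le p_{(N)}$ be these numbers in increasing order. For $1\le t\le N$ define
$$\mathcal M(t):=\max_{t\le j\le N}\frac{(j/t)^q}{p_{(j)}}.$$

Fix a sequence $\varepsilon=\varepsilon_N\to0$ with $\varepsilon\ge N^{-a}$ for some $a<1/2$. A procedure is *$\varepsilon$-accurate* if $P(\|\hat\Pi_N-\Pi_N\|\le\varepsilon)\to1$ on every admissible sequence.

**Theorem 2.3.** *Let $t:=\varepsilon\sqrt N$ and $0<\delta\le(1-2a)/4$.*

*(i) There is a procedure such that, on every admissible sequence and outside an event of negligible probability,*
$$\|\hat\Pi_N-\Pi_N\|\le\varepsilon\qquad\text{and}\qquad\mathcal C_N\le\mathcal M(tN^{-\delta}).$$
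*Outside the same event, $\int f\,d\hat\Pi_N-\int f\,d\Pi_N=o(\varepsilon N^{-1/2})$ for every Lipschitz function $f$.*

*(ii) Consider any admissible sequence, and assume that it is misspecified if $\beta<\infty$. On this sequence every $\varepsilon$-accurate procedure satisfies*
$$P\big(\mathcal C_N>\mathcal M(tN^{\delta})\big)\to1.$$

**Remark 2.4.** We count calls, and not arithmetic operations or time steps. If each answer has a law within total variation $\tau$ of the exact one, a coupling adds at most $\tau\mathcal M(tN^{-\delta})$ to the failure probability in (i). Part (ii) does not restrict methods that use the coefficients of an equation, such as [1]. For finite $\beta$ we claim no lower bound without (5).

## 3. The hypotheses for elliptic diffusions

Conditions (1), (2) and (4) parallel the moment, lower bound and identifiability hypotheses of [11]. Condition (3) asks for more smoothness in the state variables than [11] does. It holds in the guiding example
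$$dX_r=b(\theta,X_r)\,dr+\sigma(\theta,X_r)\,dW_r.\tag{6}$$

**Proposition 3.1.** *Let $b,\sigma$ be smooth in a neighbourhood of $\Theta\times\mathbb R^d$. Assume that $\sigma\sigma^\top\ge cI$ and that $\sigma$ and all its derivatives are bounded. Assume also that each derivative of $b$ involving the state variable is bounded. Then the transition density at any fixed time $\Delta$ satisfies Assumption 2.1 (2) and (3), with $\nu=2$, $\beta=\infty$ and some $\varphi$.*

*Proof.* Let $F_\theta(y)$ be the value at time $\Delta$ of the flow of $b(\theta,\cdot)$. By [13, Theorem 1.2],
$$C^{-1}e^{-C|z-F_\theta(y)|^2}\le p_\theta(y,z)\le Ce^{-c|z-F_\theta(y)|^2}.$$
Since $|F_\theta(y)|\le C(1+|y|)$, condition (2) follows.

We use the following standard facts from Malliavin calculus [15, Chapter 2]. The variable $X_\Delta$ and its derivatives in $(\theta,y)$ belong to $\mathbb D^\infty$, and its inverse Malliavin matrix has all moments. The corresponding norms grow at most polynomially in $y$, uniformly in $\theta$. Let $H\in\mathbb D^\infty$ have norms of polynomial growth. Integration by parts shows that $f\mapsto E[Hf(X_\Delta)]$ has a continuous density $p^H$, bounded by a polynomial in $|y|$. It also shows that each derivative $\partial p$ equals $p^H$ for such an $H$.

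For even $r$, the conditional Jensen inequality gives $|p^H|\le(p^{H^r})^{1/r}p^{1-1/r}$. Therefore
$$|\partial p|/p\le C_r(1+|y|)^{C_r}e^{\varphi|x|^2/r}.$$
Derivatives of $\ln p$ are polynomials in these ratios, and $r$ is arbitrary. This proves condition (3). □

The two conditions on the data are verified in Theorem 6.1.

## 4. Proof of Theorem 2.3

For two families of kernels, put
$$H^2(p,p'):=\sup_{\theta,y}\int\Big(\sqrt{p_\theta(y,z)}-\sqrt{p'_\theta(y,z)}\Big)^2dz.$$
The next proposition is proved in Section 5.

**Proposition 4.1.** *(i) There are $c>0$ and a procedure with the following property. On every admissible sequence, outside an event of negligible probability, it makes at most $\mathcal M(tN^{-\delta})$ calls. It returns a cube $W\subset\Theta$ containing $\{|\theta-\theta_N|\le N^{-1/2+c}\}$ and a polynomial $\hat\ell$ such that*
$$\sup_W|\nabla\hat\ell-\nabla\ell|\le tN^{-c}.$$

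*(ii) Under the hypotheses of Theorem 2.3 (ii), there are kernels $p'$, admissible with the same data, whose posterior $\Pi'_N$ satisfies*
$$\|\Pi_N-\Pi'_N\|>2\varepsilon,\qquad\mathcal M(tN^\delta)\,H^2(p,p')\to0.$$

*Proof of Theorem 2.3.* (i) Let $\hat\Pi_N$ have density proportional to $e^{\hat\ell}\pi\mathbf 1_W$. By Lemma 7.1, both $\Pi_N$ and $\hat\Pi_N$ give negligible mass to the complement of a cube $B=\{|\theta-\theta_N|\le S/\sqrt N\}$ with $S\preceq1$. This cube lies in $W$, and the oscillation of $\hat\ell-\ell$ on it is $\preceq\varepsilon N^{-c}$. Hence $\|\hat\Pi_N-\Pi_N\|\preceq\varepsilon N^{-c}$. The statement about $f$ follows because $|f-f(\theta_N)|\preceq N^{-1/2}$ on $B$.

(ii) Consider the event
$$\mathcal E:=\{\mathcal C_N\le\mathcal M(tN^\delta),\ \|\hat\Pi_N-\Pi_N\|\le\varepsilon\}.$$
On $\mathcal E$ the output is more than $\varepsilon$ away from $\Pi'_N$. Thus its probability tends to zero when the simulator is $p'$. By Lemma 7.2, the same is true when the simulator is $p$. Under $p$, the second condition in $\mathcal E$ holds with probability tending to one. The first therefore holds with probability tending to zero. □

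## 5. Proof of Proposition 4.1

Put $R:=(2\ln N/c_1)^{1/\nu}$ and $s:=\min\{c_1/\varphi,1/2\}$. By Assumption 2.1, every $|Y_i|\le R$, and
$$\sup_\theta\sum_ip_\theta(x_i)^{-s}\preceq N,\qquad \sup_{\theta,\ |x|\le R+1}|\partial\ln p_\theta(x)|\preceq1.\tag{7}$$
The second bound includes the derivative of order zero. The first implies $p_\theta(x_i)\ge N^{-2/s}$. For $1\le u'\le u\le N$, the definition of $\mathcal M$ gives
$$c(N/u)^q\le\mathcal M(u)\le N^{3+2/s},\qquad\mathcal M(u')\ge(u/u')^2\mathcal M(u).\tag{8}$$

### 5.1. A kernel estimate

Let $h:=N^{-\eta}$, where $0<\eta\le s/2$. Choose an integer $r$ with $r\eta\ge5+2/s$. Let $K$ be a Lipschitz function supported in $[-1,1]^{2d}$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $Q:=[-R-1,R+1]^d$.

A *probe of resolution $n$ at $\theta$* consists of $M=\lceil nh^{-2d-1}\rceil$ calls at $(\theta,U_l)$, where the $U_l$ are independent and uniform on $Q$. From the answers $X_l$ it forms
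$$\hat p(x):=\frac{\operatorname{vol}Q}{Mh^{2d}}\sum_{l=1}^MK\Big(\frac{(U_l,X_l)-x}h\Big),\qquad\tilde p:=\max\{\hat p,1/n\}.$$

**Lemma 5.1.** *Uniformly in $\theta$ and in $1\le n\le N^{4+2/s}$, outside an event of negligible probability,*
$$|\hat p(x)-p_\theta(x)|\le\tfrac1{10}\Big(\sqrt{p_\theta(x)/n}+1/n\Big)\quad\text{for all }|x|\le R.\tag{9}$$
*Consequently, for these $x$,*
$$\frac45\le\frac{\tilde p}{\max\{p_\theta,1/n\}}\le\frac65,\qquad|\ln\tilde p-\ln p_\theta|\preceq\min\{1,(np_\theta)^{-1/2}\}.\tag{10}$$

*Proof.* By (7) and Taylor's formula, the bias is $\preceq h^r\le1/(Nn)$. Also by (7), $p_\theta$ varies by a factor $1+o(1)$ within distance $h$ of $x$. The variance of $\hat p(x)$ is therefore $\preceq hp_\theta(x)/n$, and each normalized summand is $\preceq h/n$ in absolute value.

By Bernstein's inequality, a deviation from the mean exceeding one third of the right side of (9) has probability at most $\exp(-N^{\eta/2})$. Both $\hat p$ and $p_\theta$ have Lipschitz constants bounded by a power of $N$. A union bound over a sufficiently fine grid of polynomial size gives (9).

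The first part of (10) is immediate. If $np_\theta\ge1$, the relative error of $\tilde p$ is at most $(np_\theta)^{-1/2}/5$. If $np_\theta<1$, both logarithms are $O(\ln N)$. □

We shall use polynomially many probes. Applying the lemma conditionally on the past, we may assume that (9) holds for all of them. If an instruction below requires a resolution above $N^{4+2/s}$ or a parameter outside $\Theta$, the procedure stops with an arbitrary output. We will see that this does not happen when (9) holds.

### 5.2. Proof of Proposition 4.1 (i)

Suppose first that $\beta<\infty$. Set
$$\eta:=\min\Big\{\frac s2,\frac\delta{k+2d+2}\Big\},\qquad t_0:=tN^{-\delta/2}\ge N^{3\delta/2}.$$

*Step 1: locating the peak.* Make a probe of resolution $N$ at each point of a grid of mesh $h$ in $\Theta$. Let $\theta^0$ maximize $\sum_i\ln\tilde p(x_i)$ over the grid. By (7) and (10), the error in this sum at any grid point is
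$$\preceq\sum_i(Np_\theta(x_i))^{-s}\preceq N^{1-s}\le Nh^2.$$
We have $|\nabla^2\ell|\preceq N$ by (7), and $|\nabla\ell(\theta_N)|\preceq\sqrt N$ by Lemma 7.1. So at the grid point nearest to $\theta_N$, $\ell$ differs from $\ell(\theta_N)$ by $\preceq Nh^2$. Now (4) gives
$$|\theta^0-\theta_N|\preceq h.\tag{11}$$
All later probes are made within $2h^{1/2}$ of $\theta_N$. There $p_\theta(x_i)=(1+o(1))p_i$, uniformly in $i$.

*Step 2: choosing the number of simulations.* Make probes at $\theta^0$ with $n=1,2,4,\dots$. Stop at the first $n$ for which
$$\sum_{i=1}^N\big(n\tilde p(x_i)\big)^{-1/q}\le t_0.\tag{12}$$
By (10), the left side is within a factor $2$ of $\Phi(n):=\sum_i\min\{1,(np_i)^{-1/q}\}$.

Let $t':=t_0/(4+2\ln N)$. If $n\ge\mathcal M(t')$, then $(np_{(j)})^{-1/q}\le t'/j$ for all $j\ge t'$. In that case $\Phi(n)\le t'(2+\ln N)=t_0/2$, so (12) holds. The selected $n$ therefore satisfies
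$$n\le2\mathcal M(t'),\qquad\sum_ie_i^{(\beta-1)/\beta}=\Phi(n)\le2t_0,\tag{13}$$
where $e_i:=\min\{1,(np_i)^{-1/2}\}$. The last probe also provides $\hat e_i:=(n\tilde p(x_i))^{-1/2}$, which is within a factor $2$ of $e_i$.

*Step 3: nested windows.* Let $w_l:=h^{1/2+l/4}$, and let $L$ be the first $l\ge0$ with $w_l^{\beta-1}\le t_0/N$. Then $L$ is bounded. Since $\beta\ge3$ and $t_0\ge N^{3\delta/2}$, we also have $w_L\ge N^{-1/2+\delta/2}$.

We construct cubes $W_l$, with centre $\theta^l$ and half-width $w_l$, such that
$$|\theta^l-\theta_N|=o(w_l),\qquad l=0,\dots,L.\tag{14}$$
Such cubes are nested and contained in $\Theta$. For $l=0$, (14) follows from (11).

Given $W_l$, make probes of resolution $n$ on the regular grid in $W_l$ with $\beta$ points on each axis. Let $I_{l,i}$ be the polynomial, of degree at most $\beta-1$ in each variable, that interpolates the values $\ln\tilde p(x_i)$.

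Interpolation reproduces the Taylor polynomial of degree $\beta-1$ of $\theta\mapsto\ln p_\theta(x_i)$. The gradient of an interpolant on $W_l$ is at most $C/w_l$ times its largest absolute value at a node. Hence (7) and (10) yield
$$\sup_{W_l}|\nabla I_{l,i}-\nabla_\theta\ln p_\theta(x_i)|\preceq w_l^{\beta-1}+e_i/w_l.\tag{15}$$

For each $i$, choose $m(i)\in\{0,\dots,l\}$ to minimize $w_m^{\beta-1}+\hat e_i/w_m$. Set $\hat\ell_l:=\sum_iI_{m(i),i}$. We claim that
$$\min_{m\le l}\big(w_m^{\beta-1}+e_i/w_m\big)\le2w_l^{\beta-1}+2h^{-1/2}e_i^{(\beta-1)/\beta}.$$
If $e_i^{1/\beta}\le w_l$, take $m=l$. Otherwise take the first $m$ with $w_m\le e_i^{1/\beta}$, and note that $w_m\ge h^{1/2}e_i^{1/\beta}$. This proves the claim. Summing (15) and using (13), we get
$$\sup_{W_l}|\nabla\hat\ell_l-\nabla\ell|\preceq Nw_l^{\beta-1}+h^{-1/2}t_0.\tag{16}$$

For $l<L$, let $\theta^{l+1}$ maximize $\hat\ell_l$ on $W_l$. Combine $\hat\ell_l(\theta^{l+1})\ge\hat\ell_l(\theta_N)$ with (4), (16) and $h^{-1/2}t_0\le\sqrt N$. This gives
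$$|\theta^{l+1}-\theta_N|\preceq N^{-1/2}+w_l^{\beta-1}\le(N^{-\delta/2}+h^{1/4})\,w_{l+1},$$
which proves (14) for $l+1$.

Return $W:=W_L$ and $\hat\ell:=\hat\ell_L$. By (16), the gradient error is $\preceq h^{-1/2}t_0\le tN^{-2\delta/5}$.

*Step 4: counting the calls.* By (8), $\mathcal M(t')\ge cN$. The three steps thus use at most
$$Ch^{-k-2d-1}\mathcal M(t')\le CN^{\delta-\eta}\mathcal M(t')$$
calls. Again by (8), $\mathcal M(tN^{-\delta})\ge N^\delta(4+2\ln N)^{-2}\mathcal M(t')$, which is larger.

Finally let $\beta=\infty$. Run the same procedure with $\delta/2$ and with a finite $\beta'$ whose exponent satisfies $q'\le2+\delta$. Replacing $q'$ by $2$ changes $\mathcal M$ by a factor at most $N^\delta$. The number of calls is therefore at most $N^\delta\mathcal M(tN^{-\delta/2})\le\mathcal M(tN^{-\delta})$. □

### 5.3. Proof of Proposition 4.1 (ii)

Put $t_1:=tN^\delta$. Let $j\ge t_1$ attain the maximum in $\mathcal M(t_1)$, and let $\tau:=p_{(j)}$. For each $N$ we distinguish three cases.

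- Case 1: $j\ge N^{1+\delta/2}\tau$.
- Case 2: $j<N^{1+\delta/2}\tau$ and $\beta<\infty$.
- Case 3: $j<N^{1+\delta/2}\tau$ and $\beta=\infty$.

In Cases 2 and 3,
$$\mathcal M(t_1)\le j^{q-1}N^{1+\delta/2}t_1^{-q}\le N^{\delta/2}(N/t_1)^q.\tag{17}$$

Write $u=\sqrt N(\theta-\theta_N)$. By Lemma 7.1, there are $1\le S\preceq1$ and $1\le S'\preceq1$ with the following properties. The measure $\Pi_N$ has negligible mass outside $B=\{|u|\le S\}$, and its density in $u$ is at most $S'$ on $B$.

**Cases 1 and 2.** For a function $g$, write $G_\theta(y):=\int g(y,z)p_\theta(y,z)\,dz$.

In Case 1 take
$$g(x):=\chi_0\big(\ln(p_{\theta_N}(x)/\tau)\big)\chi(x),\qquad D:=\sum_ig(x_i)\ge j.$$
Here $\chi_0$ and $\chi$ take values in $[0,1]$, and each of their derivatives is bounded uniformly in $N$. The function $\chi_0$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. The function $\chi$ equals $1$ for $|x|\le R$ and $0$ for $|x|\ge R+1$.

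In Case 2 take $g$ from (5), with the sign that makes the sum in (5) positive. Call this sum $D$, so that $D\ge cN$.

In both cases $D\le CN$. By (7), all derivatives of $g$ and $G$ of order at most $\beta$ in $\theta$ are $\preceq1$. Define
$$\lambda:=320\,\varepsilon S'(2S)^{k-1},\qquad\zeta:=\lambda\sqrt N/D.$$
Then $c\varepsilon N^{-1/2}\le\zeta\preceq t/D\le CN^{-\delta}$.

If $\beta<\infty$, let $w:=(\zeta N^{\delta/2})^{1/(\beta-1)}$. This is at most a negative power of $N$, and at least $cN^{-1/4-a/2}$. Hence the cube $\{|\theta-\theta_N|\le w\}$ lies in $\Theta$, and on it $p_\theta(x)\le2p_{\theta_N}(x)$ for $|x|\le R+1$. If $\beta=\infty$, choose $w\le1$ with these two properties and with $1/w\preceq1$; this is possible by (7). For either choice, $B\subset\{|\theta-\theta_N|\le w/2\}$.

Fix a smooth $\omega$, supported in $[-1,1]^k$, with $\omega(v)=v_1$ for $|v|\le1/2$. Set
$$A(\theta):=\zeta w\,\omega\Big(\frac{\theta-\theta_N}w\Big),\qquad\psi_\theta(x):=A(\theta)\big(g(x)-G_\theta(y)\big),\qquad p'_\theta:=p_\theta(1+\psi_\theta).$$

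*Admissibility.* Each $p'_\theta(y,\cdot)$ integrates to one. Every derivative of $A$ of order at most $\beta$ is $\preceq N^{-\delta/2}$. Thus $\psi$ and each of its relevant derivatives tend to zero uniformly. Conditions (2) and (3) of Assumption 2.1 are preserved, with the same $\varphi$.

Let $\ell'$ be the new log-likelihood and $\Gamma:=\ell'-\ell$. Then
$$\nabla\Gamma=\sum_i\frac{\nabla A\,\big(g(x_i)-G_\theta(Y_{i-1})\big)-A\,\nabla_\theta G_\theta(Y_{i-1})}{1+\psi_\theta(x_i)}.$$
In Case 1, on the support of $A$, we have $G_\theta+|\nabla_\theta G_\theta|\preceq\tau\le N^{-1-\delta/2}D$, and $g\ge0$. In Case 2, $g$, $G$ and $\nabla_\theta G$ are bounded, while on $B$ we have $G_\theta-G_{\theta_N}=o(1)$ and $A=o(\zeta)$. In both cases it follows that
$$\sup_\Theta|\nabla\Gamma|\le C\zeta D\preceq\sqrt N,\qquad\frac{\partial\Gamma}{\partial u_1}=(1+o(1))\lambda\quad\text{on }B.\tag{18}$$
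By the first bound and Lemma 7.1, $\ell'$ satisfies (4).

*The posteriors are far apart.* We have $d\Pi'_N/d\Pi_N=e^{\Gamma-\Gamma_0}$ for a number $\Gamma_0$. By (18), the set $B\cap\{|\Gamma-\Gamma_0|\le20\varepsilon\}$ meets each line in the direction $u_1$ in length at most $80\varepsilon/\lambda$. Its $\Pi_N$-mass is therefore at most $1/4$. The rest of $B$ has mass at least $1/2$, and there $|e^{\Gamma-\Gamma_0}-1|\ge10\varepsilon$. Hence $\|\Pi_N-\Pi'_N\|\ge5\varepsilon/2$.

*The simulators are close.* We have
$$H^2\le\sup_{\theta,y}A(\theta)^2\int g^2p_\theta\,dz,\qquad A^2\le C(\zeta w)^2\le CN^{\delta/2}\zeta^q.$$
In Case 1 this gives $H^2\preceq N^{\delta/2}(t/j)^q\tau$. In Case 2 it gives $H^2\preceq N^{\delta/2}(t/N)^q$. Using the choice of $j$ in Case 1 and (17) in Case 2, we obtain
$$\mathcal M(t_1)H^2\preceq N^{\delta-q\delta}\le N^{-\delta}.$$

**Case 3.** Here we translate the parameter. Let $\omega_0$ be a smooth cutoff of fixed width, supported in the interior of $\Theta$ and equal to $1$ near $\theta_N$. Let $\chi(y)$ be a cutoff between $R$ and $R+1$, as above, and let $\mathbf e$ be the first coordinate vector. For a large constant $C_0$, put
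$$\lambda:=C_0S\varepsilon,\qquad\zeta:=\lambda/\sqrt N,\qquad p'_\theta(y,z):=p_{\theta+\zeta\chi(y)\omega_0(\theta)\mathbf e}(y,z).$$
Conditions (2) and (3) of Assumption 2.1 persist because $\beta=\infty$. Inequality (4) holds with $\theta_N-\zeta\mathbf e$ in place of $\theta_N$ and a larger $T$.

Suppose first that the prior is uniform. By Lemma 7.1, $\Pi'_N$ is then the translate of $\Pi_N$ by $-\zeta\mathbf e$, up to a negligible error. Integrate $u_1$, truncated at $\pm2S$, against both measures. Since $\lambda\le S$, this gives $\|\Pi_N-\Pi'_N\|\ge\lambda/(5S)=C_0\varepsilon/5$.

Reweighting two probabilities by $\pi$, or by $1/\pi$, multiplies their distance by at most a constant. So for the given prior the distance exceeds $2\varepsilon$ if $C_0$ is large.

By Assumption 2.1 (2), (3) and Jensen's inequality, $\int|\nabla_\theta\ln p_\theta|^2p_\theta\,dz\preceq1$ for $|y|\le R+1$. Hence $H^2\preceq\zeta^2\preceq(t/N)^2$. Now (17) gives $\mathcal M(t_1)H^2\to0$. □

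## 6. Parameter Tuning

### 6.1. Stationary observations

**Theorem 6.1.** *Let $p$ be a fixed model satisfying Assumption 2.1 (2) and (3). Let $(Y_i)$ be stationary, with $Ee^{c_1|Y_0|^\nu}<\infty$ and with $\alpha$-mixing coefficients that decay faster than every power. Suppose that $m(\theta):=E\ln p_\theta(Y_0,Y_1)$ has a unique maximizer $\theta_*$, which is interior and has a negative definite Hessian. Define $\kappa$ by (3), and put*
$$\varepsilon:=\frac{N^{-a}}{\ln N}\quad(0\le a<\tfrac12),\qquad\alpha_*:=\Big(\frac12+a\Big)\max\Big\{q,\frac1\kappa\Big\}.$$
*For almost every realization of the data, the sequence is admissible and the following hold for each $\gamma>0$.*

*(i) For small $\delta$, the procedure of Theorem 2.3 (i) makes at most $N^{\alpha_*+\gamma}$ calls, outside an event of negligible probability.*

*(ii) Suppose that $\beta=\infty$, or that $p_{\theta_*}$ is not the conditional density of $Y_1$ given $Y_0$. Then, along a subsequence, every $\varepsilon$-accurate procedure makes at least $N^{\alpha_*-\gamma}$ calls with probability tending to one.*

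*Proof.* Assumption 2.1 (1) follows from the ergodic theorem. For even $r$ and centred $V_i=V(x_i)$, our mixing condition gives $\|\sum_{i\le N}V_i\|_r\le C_r\sqrt N\|V_1\|_{2r}$; see [17, Theorem 2.2]. Apply this to the centred first and second $\theta$-derivatives of $\ln p_\theta$, which have all moments. For $r>k$, Sobolev's inequality on $\Theta$ yields
$$E\sup_\theta|\nabla\ell-N\nabla m|^r\le C_rN^{r/2}.$$
By the Borel–Cantelli lemma, the supremum is almost surely $\preceq\sqrt N$. Since $m(\theta)-m(\theta_*)\le-c|\theta-\theta_*|^2$, inequality (4) holds with $\theta_N=\theta_*$. If $p_{\theta_*}$ is not the conditional density, the summands in (5) have nonzero mean for some $g$. Then (5) holds by the ergodic theorem.

By Theorem 2.3, it remains to show that for $0<v<1$, almost surely,
$$\limsup_N\frac{\ln\mathcal M(N^{1-v})}{\ln N}=v\max\{q,1/\kappa\}.\tag{19}$$

Let $0<\kappa'<\kappa$. The ergodic theorem gives $jp_{(j)}^{-\kappa'}\le\sum_ip_i^{-\kappa'}\le CN$. Thus $\mathcal M(N^{1-v})$ is at most the maximum of $(j/N^{1-v})^q(CN/j)^{1/\kappa'}$ over $N^{1-v}\le j\le N$. This expression is monotone in $j$, and its endpoint values give the upper bound in (19).

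The lower bound $vq$ is contained in (8). Now suppose $\kappa<\kappa'<\infty$. By the definition of $\kappa$, there are $\tau_l\downarrow0$ with $F_l:=P(p_1\le\tau_l)\ge\tau_l^{\kappa'}$. Take $N=N_l:=\lceil(2\tau_l^{-\kappa'})^{1/v}\rceil$. The number of $i\le N$ with $p_i\le\tau_l$ then has mean $NF_l\ge2N^{1-v}$.

The covariance of two of these indicators is bounded both by $F_l$ and by a mixing coefficient. So the variance of the count is at most $C_\gamma NF_l^{1-\gamma}$ for every small $\gamma>0$. By Chebyshev's inequality, the count is below $N^{1-v}$ with probability at most $CN^{v(1+\gamma)-1}$. This is summable along a subsequence. Along that subsequence, almost surely, $\mathcal M(N^{1-v})\ge1/\tau_l\ge cN^{v/\kappa'}$ eventually. This proves (19). □

For a correct model, the Cauchy–Schwarz inequality and Assumption 2.1 (2) give
$$Ep_1^{-1/2}=E\int p_{\theta_*}(Y_0,z)^{1/2}\,dz<\infty.$$
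Thus $1/\kappa\le2\le q$, and the tails play no role. In general $1/\kappa\le\varphi/c_1$, where $\varphi$ corresponds to $\varphi_2/\Delta$ in (2).

### 6.2. Common random numbers

Consider the model
$$X=\rho y+\theta+\xi,\qquad\xi\sim N(0,1),\quad\Theta=[-1,1],\quad0\le\rho<1.\tag{20}$$
For $\rho>0$ this is a rescaled Ornstein–Uhlenbeck transition. Let the data follow the same recursion with $\theta=0$ and Gaussian noise of variance $v$. Then $\kappa=1/v$, so for $a=0$ and $\beta=\infty$ we have $\alpha_*=\max\{1,v/2\}$. When $\rho=0$, any $\varphi>1/2$ and $c_1<1/(2v)$ are allowed. The bound $1/\kappa\le\varphi/c_1$ therefore cannot be improved by a constant factor.

The method of [11] reuses the noise across parameters. We show that this does not lower the exponent in (20). Let each call reveal $\xi$, and hence the whole map $(\theta,y)\mapsto X$.

Fix a smooth convex $g$ that vanishes on $(-\infty,-1]$ and has slope $1$ on $[0,\infty)$. Let $\mathcal F$ consist of the noise densities proportional to
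$$\exp\big(-z^2/2+\zeta g(z-z_0)\big),\qquad z_0\ge1,\quad0\le\zeta\le\min\{1,1/(2\|g''\|_\infty)\}.$$
The resulting kernels satisfy Assumption 2.1 (2) and (3) uniformly.

**Proposition 6.2.** *Take any data for which $\theta_N:=N^{-1}\sum_i(Y_i-\rho Y_{i-1})\in[-\frac12,\frac12]$. Suppose that $j\ge N^{1/2+\delta}$ of the residuals $r_i:=Y_i-\rho Y_{i-1}-\theta_N$ exceed $z_0=z_0(N)\ge1$. Consider a procedure that observes copies of $\xi$. Assume that its total variation error tends to zero in probability for every sequence of noise densities in $\mathcal F$. Then, under Gaussian noise,*
$$P\big(\mathcal C_N>j^2N^{-1-\delta}e^{(z_0-1)^2/2}\big)\to1.$$

*Proof.* Let $w:=N^{-1/2}\ln N$, and take the density in $\mathcal F$ with
$$\zeta:=\frac{Nw}{\sum_ig'(r_i+w-z_0)}\le\frac{\sqrt N\ln N}j\to0.$$
Its log-likelihood has its maximum at $\theta_N-w$, while the Gaussian one has its maximum at $\theta_N$. Both have second derivative in $[-N,-N/2]$. The distance between the two posteriors therefore tends to one.

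Since $0\le g(z-z_0)\le(z-z_0+1)_+$, the squared Hellinger distance between the noise laws is at most
$$4E\big(e^{\zeta g(\xi-z_0)/2}-1\big)^2\le C\zeta^2e^{-(z_0-1)^2/2}.$$
We conclude with Lemma 7.2, as in Section 4. □

For Gaussian data of variance $v$, take $z_0=1$ and $z_0=\sqrt{v(1-3\delta)\ln N}$. These two choices recover the exponent $\max\{1,v/2\}$ as $\delta\downarrow0$.

The proposition needs no tail assumption. Suppose that the data have independent, identically distributed, centred innovations whose upper tail is at least $cz^{-\alpha}$. Taking $z_0=N^{(1/2-2\delta)/\alpha}$ shows that $\exp(N^{1/\alpha-\gamma})$ calls are necessary, for every $\gamma>0$. No polynomial tuning exists in that case.

### 6.3. Simulation over a shorter time step

For scalar diffusions, the tail term can be removed by simulating over a fixed fraction of the observation interval. This changes both the simulator and the class of models, so it is compatible with Theorem 2.3 (ii).

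**Theorem 6.3.** *Let $d=1$ and let (6) be as in Proposition 3.1. Let $\varepsilon$ and $\delta$ be as in Theorem 2.3. There is an integer $J$, depending on the model and on $c_1$, with the following property. For all admissible data, $N^{1+\delta}\varepsilon^{-2}$ calls to the simulator at time $\Delta/J$ give $\|\hat\Pi_N-\Pi_N\|\le\varepsilon$, outside an event of negligible probability. Apart from the calls, the procedure depends on the model only through constants.*

*Proof.* Let $f_\theta$ be the transition density at time $\Delta/J$. Choose $J$ so large that $C/\sqrt J\le c_1$ in Lemma 7.3. By the same lemma, there is $R'=C\sqrt{\ln N}$ such that each bridge from $Y_{i-1}$ to $Y_i$ leaves $[-R',R']$ with probability at most $N^{-2}$.

Lemma 5.1 applies to $f_\theta$, with $R'$ in place of $R$ and $n\le N^3$. Let $\hat f$ equal the resulting estimate where it is at least $4/n$ and $|x|\le R'$, and let it vanish elsewhere. By (9),
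$$|\hat f/f_\theta-1|\le C\min\{1,(nf_\theta)^{-1/2}\}\quad\text{for }|x|\le R'.$$
Let $\check p$ be the $J$-fold composition of $\hat f$. The ratio $\check p(x_i)/p_\theta(x_i)$ is the bridge expectation of a product of $J$ ratios $\hat f/f_\theta$. By Lemma 7.3,
$$\sum_i\Big|\frac{\check p(x_i)}{p_\theta(x_i)}-1\Big|\le\frac C{\sqrt n}\sum_ie^{c_1|x_i|^2}\preceq\frac N{\sqrt n}.$$
Since $N^{-2/s}\le p_\theta(x_i)\le C$, the sum of the absolute errors of $\ln\max\{\check p(x_i),N^{-2/s}\}$ is also $\preceq N/\sqrt n$.

Use these estimates in Section 5.2, with $\eta$ small. Step 1 is unchanged. Omit Step 2 and take $n=h^{-2}N\varepsilon^{-2}$. In Step 3 use only $W_0$, with $\beta$ so large that $Nw_0^{\beta-1}\le1$. The gradient error is $\preceq1+h^{1/2}t$, and the number of calls is at most $Ch^{-k-5}N\varepsilon^{-2}$. The argument of Section 4 completes the proof. □

## 7. Appendix

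### 7.1. A Laplace estimate

**Lemma 7.1.** *Consider an admissible sequence, and write $u=\sqrt N(\theta-\theta_N)$.*

*(i) We have $|\nabla\ell(\theta_N)|\preceq\sqrt N$. For any $S\preceq1$, the density of $u$ under $\Pi_N$ is $\preceq1$ on $\{|u|\le S\}$.*

*(ii) Let $W\subset\Theta$ be a box containing $\{|u|\le1\}$, and let $\sup_W|\nabla\Lambda-\nabla\ell|\preceq\sqrt N$. Then $\Lambda$ satisfies (4) on $W$, with some $T'\preceq1$. The probability proportional to $e^\Lambda\pi\mathbf 1_W$ gives negligible mass to $\{|u|>2T'\ln N\}$.*

*Proof.* (i) By (7), $|\nabla^2\ell|\preceq N$. Apply (4) and Taylor's formula at the points where $u$ is plus or minus a coordinate vector. This gives the gradient bound. Consequently $|\nabla_u\ell|\preceq1$ on $\{|u|\le S+1\}$. Each point of $\{|u|\le S\}$ thus has a neighbourhood of volume $\succeq1$ on which the density varies by a bounded factor. Since the total mass is one, the density is $\preceq1$.

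(ii) For some $K\preceq1$,
$$\Lambda(\theta)-\Lambda(\theta_N)\le T+K|u|-|u|^2/T\le T'-|u|^2/T',\qquad T':=2T+K^2T.$$
Also $|\nabla_u\Lambda|\preceq1$ on $\{|u|\le1\}$, so $\int e^{\Lambda-\Lambda(\theta_N)}du\succeq1$. The integral of $e^{T'-|u|^2/T'}$ over $\{|u|>2T'\ln N\}$ is negligible. □

### 7.2. Adaptive calls

**Lemma 7.2.** *Let an event be determined by the internal randomness of a procedure and its first $M$ answers. Its probabilities under $p$ and $p'$ differ by at most $\sqrt{MH^2(p,p')}$.*

*Proof.* Fix the internal randomness, and add dummy calls if the procedure stops early. Integrating out the answers from last to first shows that the Hellinger affinity of their joint laws is at least $(1-H^2/2)^M$. The squared total variation distance is therefore at most $1-(1-H^2/2)^{2M}\le MH^2$. □

### 7.3. Scalar diffusion bridges

**Lemma 7.3.** *In the setting of Theorem 6.3, let $X$ be the diffusion bridge from $y$ to $z$ on $[0,\Delta]$, and put $\tau=\Delta/J$. There are $c,C$, independent of $\theta$ and of large $J$, such that for $1\le l\le J$,*
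$$Ee^{c\sup X^2}\le Ce^{C|x|^2},\qquad Ef_\theta(X_{(l-1)\tau},X_{l\tau})^{-1/2}\le Ce^{C|x|^2/\sqrt J}.$$

*Proof.* The Lamperti transformation is uniformly bi-Lipschitz. We may therefore assume a unit diffusion coefficient and a drift $\mu$ with $|\mu(y)|+|\mu'(y)|\le C(1+|y|)$. Put $V=(\mu^2+\mu')/2$, so that $-C(1+|y|)\le V(y)\le C(1+y^2)$.

By Girsanov's formula (see [2]), the transition density from $u$ to $v$ in time $r\le\Delta$ is
$$(2\pi r)^{-1/2}\exp\Big(-\frac{(v-u)^2}{2r}+\int_u^v\mu\Big)\,E^{\mathrm{BB}}e^{-\int_0^rV(X)},$$
where BB denotes the Brownian bridge. The diffusion bridge is BB reweighted by $e^{-\int V}$. Let $X^*$ be the maximum of $|X|$ on the interval considered. By Jensen's inequality, the density of the diffusion bridge with respect to BB is at most
$$C\exp\big(Cr(X^*+u^2+v^2)\big).\tag{21}$$
Taking $r=\Delta$ gives the first assertion.

Choose a block of $I=\lfloor\sqrt J\rfloor$ consecutive steps containing step $l$. Let $r=I\tau$, let $u,v$ be the values of $X$ at the ends of the block, and let $w$ be the increment in step $l$. The density formula, with the inequalities of Jensen and Young, gives
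$$f_\theta^{-1/2}\le C\exp\big(w^2/(3\tau)+C\tau(X^*)^2\big).$$
Under BB on the block, $w$ is Gaussian with mean $(v-u)/I$ and variance at most $\tau$. Use (21) and Hölder's inequality with exponents $5/4$ and $5$. We obtain
$$E[f_\theta^{-1/2}\mid u,v]\le Ce^{CZ/\sqrt J},\qquad Z:=(v-u)^2/r+u^2+v^2.$$

Under BB on $[0,\Delta]$, the variables $(v-u)/\sqrt r$, $u$ and $v$ are Gaussian, with bounded variances and means $O(|x|)$. By (21), $Ee^{cZ}\le Ce^{C|x|^2}$ with constants independent of $J$. Jensen's inequality now gives the second assertion. □
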